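\documentclass[reprint,amsmath,amssymb,pra,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nB}{\nu_{\rm B}}
\newcommand{\nC}{\nu_{\rm C}}
\newcommand{\nD}{\nu_{\rm D}}
\newcommand{\dB}{\Delta_{\rm B}}
\newcommand{\dC}{\Delta_{\rm C}}

\begin{document}

\title{Perturbation Theory to All Orders at the Boundary of Quantum State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We develop a perturbation theory for quantum states that treats support-preserving and support-extending perturbations together, going beyond the lowest-order expansions of Grace and Guha. It applies on separable Hilbert spaces under a relative smallness condition, measured by a number $\delta<1$, that does not restrict the rank or spectrum of the perturbation on the kernel of the unperturbed state. Under this condition we obtain convergent series for $\rho^s$ and $\rho\log\rho$. We also expand every normalized operator convex Petz divergence, whenever it is finite, in a series whose first $N$ terms have \emph{relative} error at most $\delta^N$, and we show that this bound is optimal. When the unperturbed state has finite rank and the perturbations have norm at most one fifth of its smallest nonzero eigenvalue, we give closed forms with dimension-independent error bounds. One is a formula for $\rho^s$, $0<s<1$, with a quadratic remainder, which settles a problem of Carlsson. The others are a second-order expansion of the von Neumann entropy and leading-order formulas, with small relative error, for the quantum relative entropy, the quantum Chernoff bound and the infidelity.
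\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}

Calculations in quantum sensing and communication often concern states close to a rank-deficient state $\rho_0$. In sub-diffraction imaging, for instance, all candidate objects produce nearly the same pure state, and the error exponent is a Chernoff bound between two perturbations of it~\cite{Imaging}. In weak-signal communication the rate is governed by the Holevo information
\begin{equation}
\sum_x p(x)\,D(\rho_x\|\bar\rho),\qquad \bar\rho=\sum_xp(x)\rho_x,
\label{eq:holevo}
\end{equation}
of an ensemble clustered around $\rho_0$. Such quantities can be far smaller than the perturbations that produce them, so an expansion with an additive remainder may miss them entirely. A qubit already shows this. Take
\begin{equation}
\rho_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\rho_1=\begin{pmatrix}1-\tau&\tau\\ \tau&\tau\end{pmatrix},\qquad
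\rho_2=\begin{pmatrix}1-\tau&0\\0&\tau\end{pmatrix}.
\label{eq:qubit}
\end{equation}
The first-order term of $D(\rho_1\|\rho_2)$ vanishes, and the true value is asymptotic to $\tau^2\log(1/\tau)$.

Grace and Guha~\cite{GG} gave a perturbation theory for these problems in finite dimensions. It has a second-order part for perturbations that stay inside the support of $\rho_0$, and a separate first-order part for perturbations that leave it in a nondegenerate way. Here we give a single theory that covers both classes and the degenerate cases between them. It continues to all orders, and it controls divergences in relative error.

\subsection{Measures of quantum states}

We study the von Neumann entropy, the quantum relative entropy (QRE), the quantum Chernoff bound (QCB) and the fidelity:
\begin{gather*}
S(\rho)=-\Tr[\rho\log\rho],\qquad D(\rho_1\|\rho_2)=\Tr[\rho_1(\log\rho_1-\log\rho_2)-\rho_1+\rho_2],\\
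\xi=\sup_{0<s<1}\xi_s,\quad \xi_s(\rho_1,\rho_2)=-\log\Tr[\rho_1^s\rho_2^{1-s}],\qquad
F(\rho_1,\rho_2)=\norm{\sqrt{\rho_1}\sqrt{\rho_2}}_1^2 .
\end{gather*}
The last two terms of $D$ cancel for states, and they keep $D$ nonnegative for unnormalized arguments. We write $\norm\cdot$, $\norm\cdot_2$ and $\norm\cdot_1$ for the operator, Hilbert--Schmidt and trace norms.

The QRE and the QCB come from one family. For a finite positive measure $m$ on $[0,1]$ and positive trace-class operators $\rho_1=\sum_ax_a\ket{e_a}\bra{e_a}$ and $\rho_2=\sum_by_b\ket{e'_b}\bra{e'_b}$, written in complete eigenbases, put
\begin{equation}
g(x,y)=\int\frac{(x-y)^2}{ux+(1-u)y}\,m(du),\qquad
D_m(\rho_1\|\rho_2)=\sum_{a,b}g(x_a,y_b)\,|\langle e_a|e'_b\rangle|^2 .
\label{eq:Dm}
\end{equation}
We use $0/0=0\cdot\infty=0$, and $x/0=\infty$ for $x>0$. The $D_m$ are Petz's divergences~\cite{Petz} for the operator convex functions normalized by $f(1)=f'(1)=0$; the integral form is that of Lesniewski and Ruskai~\cite{LR}. By Taylor's formula, $m(du)=(1-u)du$ gives $g=x\log(x/y)-x+y$ and hence the QRE. For $0<s<1$ we have
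\begin{equation}
x^s=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{x}{x+t}\,t^{s-1}dt .
\label{eq:power}
\end{equation}
Subtracting both sides from their tangent lines at $x=1$ and setting $u=1/(1+t)$ shows that $m(du)=\pi^{-1}\sin(\pi s)\,u^{1-s}(1-u)^s du$ gives
\begin{equation}
g_s(x,y)=sx+(1-s)y-x^sy^{1-s}.
\label{eq:gs}
\end{equation}
For states, the resulting divergence is $1-e^{-\xi_s}$.

We treat the fidelity through the Bures distance $d$. If $A_iA_i^\dagger=\rho_i$, Uhlmann's formula~\cite{Uhlmann} reads
\begin{equation}
d^2(\rho_1,\rho_2)=\Tr\rho_1+\Tr\rho_2-2\norm{A_1^\dagger A_2}_1=\inf_{U\text{ unitary}}\norm{A_1-A_2U}_2^2 .
\label{eq:uhlmann}
\end{equation}
For states, $F=(1-d^2/2)^2$.

\subsection{Summary of main results}

Our expansions are centered at an operator that agrees with $\rho_0$ on its support and with a Schur complement $\sigma$ of the perturbed state on its kernel. Relative to this operator, a support-extending perturbation becomes a small multiplicative change. The two main results are an expansion of $f(\rho)$ to every order (Theorem~\ref{thm:main}) and an expansion of $D_m$ to every order with relative error (Theorem~\ref{thm:div}). Both assume the admissibility condition in Eq.~\eqref{eq:adm}, and both allow infinite dimension and infinite rank.

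\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
&Support term&Coherence term&Kernel term\\
\hline\hline
$D$&$\frac12\Tr[\dB L_{\log}(\Lambda,\dB)]$&$\sum_k\lambda_k\mel{\chi_k}{\log\lambda_k-\log\sigma_2}{\chi_k}$&$D(\sigma_1\|\sigma_2)$\\
\hline
$\xi_s$&$\frac12\Tr[L_{x^s}(\Lambda,\dB)L_{x^{1-s}}(\Lambda,\dB)]$&$\sum_k\mel{\chi_k}{g_s(\lambda_k,\sigma_2)+g_s(\sigma_1,\lambda_k)}{\chi_k}$&$\Tr[s\sigma_1+(1-s)\sigma_2-\sigma_1^s\sigma_2^{1-s}]$\\
\hline
$1-F$&$\frac12\sum_{k,l}|(\dB)_{kl}|^2/(\lambda_k+\lambda_l)$&$\Tr[\dC^\dagger\Lambda^{-1}\dC]$&$d^2(\sigma_1,\sigma_2)$\\
\hline
\end{tabular}
\caption{Leading terms for states $\rho_i=\rho_0+\nu_i$, where $\rho_0$ has finite rank and smallest nonzero eigenvalue $\lambda$, and $\norm{\nu_i}\le\epsilon\lambda$ with $\epsilon\le1/5$. Each measure equals the sum of its row times $1+O(\epsilon)$, with an absolute constant. The notation is defined in Section~\ref{sec:model}.}
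\label{tab:main}
\end{table}

Under the finite-rank hypotheses of Table~\ref{tab:main} we also obtain closed forms:
\begin{itemize}
\item Every root $\rho^s$, $0<s<1$, has an explicit approximation with error at most $10\epsilon^2\lambda^s$ (Theorem~\ref{thm:root}). Carlsson's remainder~\cite{Carlsson} has order $\min(1+s,3s)$, and he left a first-order formula for $s\le1/3$ as an open problem.
\item The entropy is determined up to $O\big(\epsilon^3\log\frac1{\epsilon\lambda}\big)$ (Theorem~\ref{thm:entropy}).
\item The QRE, the QCB and the infidelity are determined up to a factor $1+O(\epsilon)$, however close the two states are to each other (Theorems~\ref{thm:qre}--\ref{thm:fid}). The outer columns of Table~\ref{tab:main} correspond to the two theories of Ref.~\cite{GG}. The middle column appears in neither, and it can dominate.
\item The remainder for the fidelity improves from order $3/2$ in Ref.~\cite{GG} to order $3$ (Theorem~\ref{thm:fid}).
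\end{itemize}

Section~\ref{sec:model} sets up the model and reviews earlier expansions. Section~\ref{sec:functions} treats functions of one state, Section~\ref{sec:measures} treats the information measures, and Section~\ref{sec:discussion} discusses limitations.

\section{Model for Quantum State Perturbations}
\label{sec:model}

Let $\rho_0$ and $\rho=\rho_0+\nu$ be states on a separable Hilbert space $\cH=\cH_+\oplus\cH_0$, where $\cH_+$ is spanned by orthonormal eigenvectors $\ket{\phi_k}$ of $\rho_0$ with eigenvalues $\lambda_k>0$. The main case is $\cH_+=\supp\rho_0$, but small eigenvalues may also be assigned to $\cH_0$. With the block labels of Ref.~\cite{GG}, write
\[
\rho_0=\begin{pmatrix}\Lambda&0\\0&\Lambda_0\end{pmatrix},\qquad
\nu=\begin{pmatrix}\nB&\nC\\ \nC^\dagger&\nD\end{pmatrix},\qquad M=\Lambda+\nB .
\]
We call $\nu$ \emph{admissible} if there are numbers $\beta,\gamma\ge0$ and a bounded operator $X:\cH_0\to\cH_+$ such that
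\begin{equation}
-\beta\Lambda\le\nB\le\beta\Lambda,\qquad \nC=MX,\qquad \norm X+\norm X^2\le\gamma,\qquad \delta:=\beta+\gamma+\beta\gamma<1 .
\label{eq:adm}
\end{equation}
Nothing is required of $\nD$. We then define
\[
\sigma=\Lambda_0+\nD-X^\dagger MX,\qquad R=\Lambda\oplus\sigma,\qquad
T=\begin{pmatrix}I&X\\0&I\end{pmatrix},\qquad G=T^{-\dagger}T^{-1},
\]
where $T^{-\dagger}=(T^{-1})^\dagger$. For two states $\rho_i=\rho_0+\nu_i$, these operators carry the index $i$, and we take the same $\beta$ and $\gamma$ for both. We also put
\[
\Delta=\nu_1-\nu_2,\qquad \Xi=X_1-X_2,\qquad \ket{\chi_k}=\Xi^\dagger\ket{\phi_k},
\]
and we label the blocks of $\Delta$ like those of $\nu$.

The \emph{finite-rank setting} means that $\cH_+=\supp\rho_0$ is finite dimensional, $\lambda=\min_k\lambda_k$, and each perturbation has norm at most $\epsilon\lambda$, where $0<\epsilon\le1/5$. The space $\cH_0$ may still be infinite dimensional. In our theorems and proofs the constants in $O(\cdot)$ are absolute. The relation $a=(1+O(\epsilon))b$ means that either $a=b=\infty$, or both are finite and $|a-b|\le C\epsilon b$.

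\begin{lemma}
\label{lem:model}
\emph{(a)} If $\nu$ is admissible, then $\sigma\ge0$ and
\begin{equation}
\rho=T^\dagger(M\oplus\sigma)T,\qquad (1-\beta)R\le M\oplus\sigma\le(1+\beta)R,\qquad \norm{G-I}\le\gamma,\qquad\norm{T^{\pm1}}^2\le1+\gamma .
\label{eq:factor}
\end{equation}
\emph{(b)} If $\Lambda\ge\lambda>0$ and $\norm\nu\le\epsilon\lambda$ with $\epsilon\le1/5$, then $\nu$ is admissible with $\beta=\epsilon$, $\norm X\le\epsilon/(1-\epsilon)$ and $\delta\le3\epsilon$.

\noindent\emph{(c)} In the finite-rank setting, $\norm\sigma\le\epsilon\lambda$, $\norm{\nB}_2^2\le\epsilon^2\lambda$, $\norm{\nC}_2^2\le\epsilon^2\lambda$ and $\Tr\sigma\le\norm\nu_1\le2\epsilon$.
\end{lemma}

\begin{proof}
(a) Block multiplication gives the factorization, and $\sigma\ge0$ follows because $T$ is invertible. The second relation restates the bound on $\nB$. The third follows from $I-G=\left(\begin{smallmatrix}0&X\\X^\dagger&-X^\dagger X\end{smallmatrix}\right)$. Finally, $\norm{T^{-1}}^2=\norm G$, and conjugation by $I\oplus(-I)$ maps $T$ to $T^{-1}$.

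(b) We have $M\ge(1-\epsilon)\lambda$, so we may take $X=M^{-1}\nC$ and $\gamma=\epsilon/(1-\epsilon)^2$. Then $\delta=\epsilon+\epsilon(1+\epsilon)/(1-\epsilon)^2\le3\epsilon$.

(c) We have $0\le\sigma\le\nD$. The blocks $\nB$ and $\nC$ have rank at most $\dim\cH_+\le1/\lambda$. Since $\nD\ge0$, the traceless operator $\nu$ has at most $1/\lambda$ negative eigenvalues, each of modulus at most $\epsilon\lambda$.
\end{proof}

By part (b), any perturbation of any state is admissible if $\cH_+$ retains only the eigenvalues that are at least $5\norm\nu$. The cost of a smaller $\cH_+$ is a larger operator $\sigma$ to diagonalize.

\subsection{Operator derivatives and earlier expansions}

Let $f[r_0,\dots,r_n]$ denote a divided difference. The Fr\'echet derivative $L_f(\Lambda,E)$ has matrix elements $f[\lambda_k,\lambda_l]E_{kl}$, and higher derivatives are given by higher divided differences~\cite{DK,Peller}. Convergent Taylor series are known for suitably regular $f$, also under relatively bounded perturbations~\cite{CNP}. Theorem 1 of Ref.~\cite{GG} is the second-order expansion for support-preserving $\nu$. These results need $f$ to be smooth on the relevant spectrum, which excludes $x^s$ and $x\log x$ at a zero eigenvalue.

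For positive semidefinite matrices with $\cH_0=\ker\rho_0$ and $0<s<1$, Carlsson~\cite[Theorem 3.1]{Carlsson} proved that
\begin{equation}
\rho^s=\begin{pmatrix}\Lambda^s+L_{x^s}(\Lambda,\nB)&\Lambda^{s-1}\nC\\ \nC^\dagger\Lambda^{s-1}&\sigma^s\end{pmatrix}+O\big(\norm\nu^{\min(1+s,3s)}\big).
\label{eq:carlsson}
\end{equation}
We take the use of the Schur complement from his work. Theorems 6 and 7 of Ref.~\cite{GG} replace $\sigma$ by $\nD$, assuming $\supp\nu\supseteq\cH_0$ and $\norm\nu=O(\norm{\nD})$, and Theorem 7 there states a remainder of order $1+s$. Those hypotheses do not suffice without control of the smallest eigenvalue of $\nD$. Indeed, they hold for
\[
\rho_0=\ket0\bra0,\qquad\rho=(1-\tau)\ket\psi\bra\psi+\tau\ket2\bra2,\qquad\ket\psi=\cos\tau\ket0+\sin\tau\ket1 .
\]
Here $\mel1{\rho^s}1\sim\tau^2$ while $\mel1{\nD^s}1\sim\tau^{2s}$, and $2s<\min(1+s,3s)$. We therefore keep $\sigma$ throughout.

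For divergences, the quadratic term at fixed support is well known~\cite{LR,Iyer}, and Gao and Rouz\'e~\cite{GR} compare the QRE with it up to factors that depend on an operator domination constant. Near a singular state, Nasreddine~\cite{Nasreddine} proves a logarithmically enhanced lower bound on the QRE between a state and its block-diagonal part. H\"ubner's formula for the Bures metric~\cite{Hubner} was analyzed at rank-changing points by \v Safr\'anek~\cite{Safranek} and by Zhou and Jiang~\cite{ZJ}, along twice differentiable families of states. The principle that multiplicative perturbations give bounds insensitive to small eigenvalues comes from relative perturbation theory~\cite{EI}.

\section{Perturbation Theory for Functions of States}
\label{sec:functions}

Write $R=\sum_kr_k\ket k\bra k$ in a basis whose vectors each lie in $\cH_+$ or $\cH_0$. The role of the perturbation is played by the operator polynomial
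\[
V(x)=(\nB\oplus0)+x(I-G)=\begin{pmatrix}\nB&xX\\xX^\dagger&-xX^\dagger X\end{pmatrix}.
\]
Define $\cF_0=f(R)$ and, for $n\ge1$,
\begin{equation}
\mel{k_0}{\cF_n}{k_n}=\sum_{k_1,\dots,k_{n-1}}\big(f\,V_{k_0k_1}V_{k_1k_2}\cdots V_{k_{n-1}k_n}\big)[r_{k_0},\dots,r_{k_n}] .
\label{eq:Fn}
\end{equation}
The divided difference acts on the whole product, regarded as a function of $x$. Infinite sums are limits over finite truncations of the basis.

No derivative of $f$ at zero is needed in Eq.~\eqref{eq:Fn}. Each $V_{kl}$ with $\ket l\in\cH_0$ is a multiple of $x$. Hence, if $j\ge2$ of the nodes vanish, the product of the $V$'s is divisible by $x^{j-1}$. We then define the divided difference by applying the rule $(xh)[0,r_1,\dots,r_n]=h[r_1,\dots,r_n]$ a total of $j-1$ times.

\begin{theorem}
\label{thm:main}
Let $\rho=\rho_0+\nu$ with $\nu$ admissible. For $N\ge1$ define $E_N$ by
\begin{equation}
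f(\rho)=T^{-1}\Big(\sum_{n=0}^{N-1}\cF_n\Big)T^{-\dagger}+E_N .
\label{eq:main}
\end{equation}
\emph{(a)} Suppose that $f$ is $C^{N+2}$ on $(0,\infty)$, vanishes at $0$ and on $[2,\infty)$, and satisfies
\[
\norm f_{(N)}:=\sum_{j=0}^{N+2}\int_0^\infty x^{j-1}|f^{(j)}(x)|\,dx<\infty .
\]
Then $\norm{E_N}\le c_N\norm f_{(N)}\,\delta^N/(1-\delta)$, where $c_N$ depends only on $N$.

\noindent\emph{(b)} If $f(x)=x^s$ with $s>0$, then $\norm{E_N}\le17(N+2)^s\delta^N/(1-\delta)$. For these functions and for $f(x)=x\log x$, the series converges in norm to $f(\rho)$.
\end{theorem}

\begin{proof}
For complex $z\notin[0,1]$ let $\omega(z)=\sup_{0\le r\le1}(|z|+r)/|z-r|$, so that $\omega\ge1$. Suppose first that there is a complex measure $\mu$ on $\mathbb C\setminus[0,1]$ with
\begin{equation}
f(r)=\int\frac{\mu(dz)}{z-r}\quad(0\le r\le1),\qquad I_N:=\int\omega(z)^{N+1}\frac{|\mu|(dz)}{|z|}<\infty .
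\label{eq:cauchy}
\end{equation}
We show that
\begin{equation}
\norm{E_N}\le2I_N\,\delta^N/(1-\delta),
\label{eq:general}
\end{equation}
and afterwards construct $\mu$ in each case.

By Eq.~\eqref{eq:factor}, $z-\rho=T^\dagger(z-R-V(z))T$. With $\Gamma=(z-R)^{-1}$, iteration of the resolvent identity gives
\begin{equation}
T(z-\rho)^{-1}T^\dagger=\sum_{n=0}^{N-1}(\Gamma V)^n\Gamma+(\Gamma V)^N\,T(z-\rho)^{-1}T^\dagger .
\label{eq:resolvent}
\end{equation}
Put $H=(|z|+R)^{1/2}$. Then
\[
\norm{H^{-1}}^2\le1/|z|,\qquad\norm{H\Gamma H}\le\omega,\qquad\norm{H^{-1}V(z)H^{-1}}\le\beta+\gamma\le\delta .
\]
Moreover, $T^\dagger H^2T\le(1+\gamma)|z|+\rho/(1-\beta)\le(|z|+\rho)/(1-\delta)$, and therefore
\[
\norm{HT(z-\rho)^{-1}T^\dagger H}\le\norm{HT(|z|+\rho)^{-1/2}}^2\,\omega\le\omega/(1-\delta).
\]
Inserting factors $HH^{-1}$, we find that the last term of Eq.~\eqref{eq:resolvent} has norm at most $\delta^N\omega^{N+1}/((1-\delta)|z|)$. Likewise, the $n$th term has norm at most $\delta^n\omega^{n+1}/|z|$. Integrate against $\mu$ and use $\norm{T^{-1}}^2\le2$. This proves Eq.~\eqref{eq:general}, provided that $\int(\Gamma V)^n\Gamma\,d\mu=\cF_n$ for $n<N$.

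To check this identity, compress $V$ to finitely many basis vectors. The compressions obey the same bounds and converge strongly, so by dominated convergence it suffices to consider a single sequence $k_0,\dots,k_n$. Its contribution is $\int p(z)\prod_i(z-r_{k_i})^{-1}\mu(dz)$, where $p=V_{k_0k_1}\cdots V_{k_{n-1}k_n}$ has degree less than the number of nodes. Cancelling a factor $z$ of $p$ against a zero node preserves this property and agrees with our rule for divided differences. We may thus assume that at most one node is zero.

The function $x\mapsto(p(x)-p(z))/(z-x)$ is a polynomial of degree less than $\deg p$, so its divided difference at these nodes vanishes. Hence $p(z)\prod_i(z-r_{k_i})^{-1}$ is the divided difference of $x\mapsto p(x)/(z-x)$. That divided difference involves derivatives only at positive nodes. These may be taken under the integral in Eq.~\eqref{eq:cauchy}, because $|z-r|^{-j-1}\le r^{-j}\omega^{j+1}/|z|$. The contribution is therefore $(pf)[r_{k_0},\dots,r_{k_n}]$, as required.

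(a) We use an almost analytic extension, as in the Helffer--Sj\"ostrand calculus~\cite{Davies}, supported in a sector. Fix a smooth function $\theta$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. For $z=x+iy$ with $x>0$, set
\[
\tilde f(z)=\theta(y/x)\sum_{j=0}^{N+1}f^{(j)}(x)\frac{(iy)^j}{j!},\qquad\mu(dz)=-\frac1\pi\,\bar\partial\tilde f(z)\,dx\,dy .
\]
Under $\bar\partial$ the sum telescopes to a multiple of $f^{(N+2)}(x)y^{N+1}$. The gradient of $\theta(y/x)$ is $O(1/x)$ and vanishes unless $x/2\le|y|\le x$. Hence $\mu$ is carried by $0<|y|\le x$, and there
\[
|\bar\partial\tilde f|\le c_N'\Big(\frac{|y|}x\Big)^{N+1}\sum_{j=0}^{N+2}x^{j-1}|f^{(j)}(x)|,\qquad\omega(z)\le1+\frac{2|z|}{|y|}\le\frac{4x}{|y|}.
\]
Integrating first over $y$ gives $I_N\le c_N''\norm f_{(N)}$.

If $f$ vanishes near zero, the representation in Eq.~\eqref{eq:cauchy} is the Cauchy--Pompeiu formula. In general, apply it to $f_\tau(x)=(1-\theta(x/\tau))f(x)$. As $\tau\to0$, we have $f_\tau\to f$ pointwise on $[0,1]$, and $\norm{f-f_\tau}_{(N)}\to0$ by dominated convergence. Since $|z-r|^{-1}\le\omega/|z|$, the bound on $I_N$ for $f-f_\tau$ shows that the representation passes to the limit.

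(b) Apply Cauchy's formula on the disc of radius $a=N+2$, slit along the negative axis. The formula also holds at $r=0$, since $f(z)\to0$ and $f(z)/z$ is integrable there. On the circle, $\omega^{N+1}\le(1+2/(N+1))^{N+1}\le e^2$. On the slit, $\omega=1$.

For $f=x^s$, the two sides of the slit combine to give $|\mu|$ the density $\pi^{-1}|\sin\pi s|\,t^s$ at $z=-t$. Thus $I_N\le(1+e^2)a^s$, and $2(1+e^2)<17$. For $f=x\log x$ the density is $t$, so $I_N\le a+e^2a(\log a+\pi)$. In both cases Eq.~\eqref{eq:general} gives $E_N\to0$.
\end{proof}

If $\cH_+=\supp\rho_0$ and $\nu$ preserves the support, then $T=I$, $R=\rho_0$ and $V=\nu$. Equation~\eqref{eq:main} is then the Dalecki\u\i--Kre\u\i n expansion, and $N=3$ recovers Theorem 1 of Ref.~\cite{GG} after $f$ is cut off away from the nonzero spectrum. By Lemma~\ref{lem:model}(b), a remainder of order $\norm\nu^N$ is now available at a finite-rank state for support-extending perturbations as well, for every $N$ and uniformly in the spectrum of $\sigma$.

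For roots, the first terms have a simple closed form. We derive it from the following block identities, which also serve for the entropy.

\begin{lemma}
\label{lem:block}
In the finite-rank setting, let $t>0$, $\ell=(1-\epsilon)\lambda$, $e(t)=\epsilon^2\lambda^2/(\ell(\ell+t))$ and
\[
Y=(M+t)^{-1}\nC,\quad W=\nC^\dagger M^{-1}(M+t)^{-1}\nC,\quad Q=\sigma(\sigma+t)^{-1},\quad U=t(t+\sigma+tW)^{-1}.
\]
Then $0\le U\le I$, $0\le Y^\dagger Y\le W\le e(t)$, $I-U=Q+(I-Q)WU$, and
\begin{equation}
\rho(\rho+t)^{-1}=\begin{pmatrix}M(M+t)^{-1}-YUY^\dagger&YU\\UY^\dagger&I-U\end{pmatrix}.
\label{eq:block}
\end{equation}
\end{lemma}

\begin{proof}
The Schur complement of $M+t$ in $\rho+t$ is $t+\nD-\nC^\dagger(M+t)^{-1}\nC=t+\sigma+tW$. Block inversion in $I-t(\rho+t)^{-1}$ gives Eq.~\eqref{eq:block}. The formula for $I-U$ is the resolvent identity for $t+\sigma$ and $t+\sigma+tW$. The inequalities follow from $\sigma\ge0$ and $M\ge\ell$.
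\end{proof}

\begin{theorem}
\label{thm:root}
In the finite-rank setting, for every $0<s<1$,
\begin{equation}
\left\lVert\rho^s-\begin{pmatrix}\Lambda^s+L_{x^s}(\Lambda,\nB)&\Lambda^{s-1}\nC-\Lambda^{-1}\nC\sigma^s\\ \nC^\dagger\Lambda^{s-1}-\sigma^s\nC^\dagger\Lambda^{-1}&\sigma^s\end{pmatrix}\right\rVert\le10\,\epsilon^2\lambda^s .
\label{eq:root}
\end{equation}
\end{theorem}

\begin{proof}
We approximate each block of Eq.~\eqref{eq:block}. The lower right block differs from $Q$ by at most $e(t)$. The upper left block differs from $\Lambda(\Lambda+t)^{-1}+t(\Lambda+t)^{-1}\nB(\Lambda+t)^{-1}$ by
\[
-t(\Lambda+t)^{-1}\nB(M+t)^{-1}\nB(\Lambda+t)^{-1}-YUY^\dagger,
\]
which has norm at most $2e(t)$.

The upper right block is $Y-YQ-Y(I-Q)WU$. Its last term has norm at most $e(t)$, since $\norm Y\le1$. Its first term differs from $(\Lambda+t)^{-1}\nC$ by at most $e(t)$. For the middle term,
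\[
YQ-\Lambda^{-1}\nC Q=-(M+t)^{-1}(\nB+t)\Lambda^{-1}\nC Q
\]
has norm at most $2e(t)$, because $\norm{tQ}\le\norm\sigma\le\epsilon\lambda$.

The diagonal errors thus contribute at most $2e(t)$ to the operator norm, and the off-diagonal errors at most $4e(t)$. Now integrate as in Eq.~\eqref{eq:power}. The approximating blocks give the matrix in Eq.~\eqref{eq:root}, and $6e(t)$ gives $6\epsilon^2\lambda^2\ell^{s-2}\le10\epsilon^2\lambda^s$.
\end{proof}

The proof does not use traces, so it applies to arbitrary positive semidefinite matrices. The matrices in Eqs.~\eqref{eq:carlsson} and~\eqref{eq:root} differ only by $\Lambda^{-1}\nC\sigma^s$ and its adjoint, whose norm is at most $\epsilon^{1+s}\lambda^s$. Carlsson's formula therefore holds with a remainder of order $1+s$ for all $0<s<1$, with no nondegeneracy assumption. This answers the question in Remark 1 of Section 3 of Ref.~\cite{Carlsson}. The order $1+s$ is attained along every ray $\nu=\tau\tilde\nu$ with $\tilde\nu_{\rm C}\ne0$ and $\tilde\nu_{\rm D}>0$, so the extra term is necessary for a quadratic remainder.

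\section{Perturbation Theory for Information Measures}
\label{sec:measures}

Substituting operator expansions into a divergence gives additive errors. To obtain relative errors we use a variational form of Eq.~\eqref{eq:Dm}, in the spirit of Kosaki's formula for the QRE~\cite{Kosaki}. For a bounded positive operator $J$ on a Hilbert space and a vector $\Theta$, let
\begin{equation}
q(J,\Theta)=\sup_Z\big\{2\operatorname{Re}\langle Z,\Theta\rangle-\langle Z,JZ\rangle\big\}.
\label{eq:q}
\end{equation}
This quantity decreases with $J$ and satisfies $q(cJ,\Theta)=q(J,\Theta)/c$ for $c>0$. If $J$ is diagonal in an orthonormal basis, with eigenvalues $j_a$, then maximizing each coordinate gives $q(J,\Theta)=\sum_a|\Theta_a|^2/j_a$.

\begin{lemma}
\label{lem:neumann}
Let $J\ge0$ be bounded and diagonal, and let $-\delta J\le P\le\delta J$ with $0\le\delta<1$. Then
\[
(1-\delta)\,q(J+P,\Theta)\le q(J,\Theta)\le(1+\delta)\,q(J+P,\Theta).
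\]
If these quantities are finite, then $w=J^{-1/2}\Theta$ and $K=J^{-1/2}PJ^{-1/2}$ are well defined on $\supp J$, and
\[
\Big|q(J+P,\Theta)-\sum_{n=0}^{N-1}\langle w,(-K)^nw\rangle\Big|\le\delta^Nq(J+P,\Theta).
\]
\end{lemma}

\begin{proof}
The first claim follows from $(1-\delta)J\le J+P\le(1+\delta)J$. Finiteness of $q(J,\Theta)$ means that $\Theta=J^{1/2}w$ for some $w\in\supp J$. The bound on $P$ means that $P=J^{1/2}KJ^{1/2}$ for a self-adjoint $K$ on $\supp J$ with $\norm K\le\delta$. The vectors $J^{1/2}Z$ are dense in $\supp J$, so Eq.~\eqref{eq:q} gives $q(J+P,\Theta)=\langle w,(I+K)^{-1}w\rangle$. The remainder is $\langle w,(-K)^N(I+K)^{-1}w\rangle$, and the spectral theorem gives the stated bound.
\end{proof}

We apply the lemma on the space of Hilbert--Schmidt operators, with $\langle Z,Z'\rangle=\Tr[Z^\dagger Z']$ and
\begin{gather*}
\Theta=\begin{pmatrix}\dB&M_1\Xi\\ \Xi^\dagger M_2&\sigma_1-\sigma_2\end{pmatrix},\qquad J_u(Z)=uR_1Z+(1-u)ZR_2,\\
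P_u(Z)=u(M_1\oplus\sigma_1)ZG_2+(1-u)G_1Z(M_2\oplus\sigma_2)-J_u(Z).
\end{gather*}
The map $J_u$ is diagonal in the basis $\ket a\bra b$ formed from eigenvectors of $R_1$ and $R_2$. Only $\Lambda$, $\sigma_1$ and $\sigma_2$ therefore need to be diagonalized. With $w_u$ and $K_u$ as in Lemma~\ref{lem:neumann}, the terms of our series are
\begin{equation}
D_m^{(0)}=\int q(J_u,\Theta)\,m(du),\qquad D_m^{(n)}=\int\langle w_u,(-K_u)^nw_u\rangle\,m(du)\quad(n\ge1).
\label{eq:Dn}
\end{equation}

\begin{theorem}
\label{thm:div}
Let $\rho_i=\rho_0+\nu_i$ with $\nu_1$ and $\nu_2$ admissible, and let $m$ be a finite positive measure on $[0,1]$. Then $D_m(\rho_1\|\rho_2)$ is finite if and only if $D_m^{(0)}$ is finite. In that case, for every $N\ge1$,
\begin{equation}
\Big|D_m(\rho_1\|\rho_2)-\sum_{n=0}^{N-1}D_m^{(n)}\Big|\le\delta^N\,D_m(\rho_1\|\rho_2).
\label{eq:div}
\end{equation}
For each $m\ne0$, $N\ge1$ and $0<\delta<1$, the factor $\delta^N$ cannot be replaced by a smaller number.
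\end{theorem}

\begin{proof}
In the notation of Eq.~\eqref{eq:Dm}, $\mel{e_a}{\Delta}{e'_b}=(x_a-y_b)\langle e_a|e'_b\rangle$. The diagonal formula for $q$ thus gives
\begin{equation}
D_m(\rho_1\|\rho_2)=\int\sup_Z\Big\{2\operatorname{Re}\Tr[Z^\dagger\Delta]-u\Tr[Z^\dagger\rho_1Z]-(1-u)\Tr[Z^\dagger Z\rho_2]\Big\}\,m(du).
\label{eq:var}
\end{equation}
Replace $Z$ by $T_1^{-1}ZT_2^{-\dagger}$, which is a bijection of the Hilbert--Schmidt operators. By Eq.~\eqref{eq:factor}, the two quadratic terms become $-\langle Z,(J_u+P_u)Z\rangle$. In the linear term, $\Delta$ is replaced by
\[
T_1^{-\dagger}(\rho_1-\rho_2)T_2^{-1}
=\begin{pmatrix}M_1&0\\0&\sigma_1\end{pmatrix}\begin{pmatrix}I&\Xi\\0&I\end{pmatrix}-\begin{pmatrix}I&0\\-\Xi^\dagger&I\end{pmatrix}\begin{pmatrix}M_2&0\\0&\sigma_2\end{pmatrix}=\Theta .
\]
The integrand of Eq.~\eqref{eq:var} is therefore exactly $q(J_u+P_u,\Theta)$.

For $A,B\ge0$, the quantity $\Tr[Z^\dagger AZB]$ increases with each of $A$ and $B$. Equation~\eqref{eq:factor} then yields
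\[
(1-\beta)(1-\gamma)J_u\le J_u+P_u\le(1+\beta)(1+\gamma)J_u ,
\]
so that $-\delta J_u\le P_u\le\delta J_u$. Applying Lemma~\ref{lem:neumann} for each $u$ and integrating proves the finiteness criterion and Eq.~\eqref{eq:div}.

For optimality, take $\cH=\cH_+=\mathbb C^2$, $\rho_0=\operatorname{diag}(a,1-a)$ with $a\le1/2$, and $\nu_i=ab_i\operatorname{diag}(1,-1)$ with $0<b_1<b_2=\delta$. This pair is admissible with $\beta=\delta$ and $\gamma=0$. Divide all quantities by $a(b_1-b_2)^2\,m([0,1])$, let $a\to0$, and then let $b_1\to\delta$. The divergence tends to $1/(1+\delta)$ and $D_m^{(n)}$ tends to $(-\delta)^n$. The relative error thus tends to $\delta^N$.
\end{proof}

Equation~\eqref{eq:div} does not use the normalization of the states, so it also holds for positive trace-class operators. We next evaluate its leading term. Let $c(x,y)=\int(ux+(1-u)y)^{-1}m(du)$.

\begin{lemma}
\label{lem:three}
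In the finite-rank setting, uniformly in $m$,
\begin{equation}
D_m(\rho_1\|\rho_2)=(1+O(\epsilon))\Big\{\sum_{k,l}c(\lambda_k,\lambda_l)|(\dB)_{kl}|^2+\sum_k\mel{\chi_k}{g(\lambda_k,\sigma_2)+g(\sigma_1,\lambda_k)}{\chi_k}+D_m(\sigma_1\|\sigma_2)\Big\}.
\label{eq:three}
\end{equation}
\end{lemma}

\begin{proof}
Theorem~\ref{thm:div} with $N=1$ and $\delta\le3\epsilon\le3/5$ gives $D_m=(1+O(\epsilon))D_m^{(0)}$. The four blocks of $\Theta$ make separate nonnegative contributions to $D_m^{(0)}$. The diagonal blocks give the first and last terms of Eq.~\eqref{eq:three} exactly.

Write $\sigma_2=\sum_by_b\ket b\bra b$. At fixed $u$, the upper right block contributes $\sum_b\norm{A_bM_1\Xi\ket b}^2$, where $A_b=(u\Lambda+\tau_b)^{-1/2}$ and $\tau_b=(1-u)y_b$. The function $x^2/(ux+\tau_b)$ increases with $x>0$. Hence every vector $v$ and every operator $E$ with $\norm E\le\epsilon\lambda$ satisfy
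\[
\norm{A_bEv}\le\epsilon\lambda(u\lambda+\tau_b)^{-1/2}\norm v\le\epsilon\norm{A_b\Lambda v}.
\]
Taking $E=\nu_{1,\rm B}$ and $E=-y_bI$, we may replace $M_1$ by $\Lambda-y_b$ at the cost of a factor $1+O(\epsilon)$. If $u=\tau_b=0$, the two versions are both zero when $\Xi\ket b=0$ and both infinite otherwise. After the replacement, integration over $u$ gives
\[
\sum_{k,b}g(\lambda_k,y_b)|\mel{\phi_k}\Xi b|^2=\sum_k\mel{\chi_k}{g(\lambda_k,\sigma_2)}{\chi_k}.
\]
The lower left block is treated in the same way, exchanging $1\leftrightarrow2$ and $u\leftrightarrow1-u$.
\end{proof}

Because $\dB$ is Hermitian, $c$ may be symmetrized in Eq.~\eqref{eq:three}. The sum $g(x,y)+g(y,x)$ equals $(x-y)(\log x-\log y)$ for the QRE and $(x^s-y^s)(x^{1-s}-y^{1-s})$ for $g_s$. The first term of Eq.~\eqref{eq:three} is therefore, respectively,
\begin{equation}
\tfrac12\Tr[\dB L_{\log}(\Lambda,\dB)]\qquad\text{and}\qquad\tfrac12\Tr[L_{x^s}(\Lambda,\dB)L_{x^{1-s}}(\Lambda,\dB)] .
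\label{eq:support}
\end{equation}
These are the support-preserving expressions of Ref.~\cite{GG}. We now take the four measures in turn.

\begin{theorem}
\label{thm:entropy}
In the finite-rank setting, $S(\rho)$ is finite if and only if $-\Tr[\sigma\log\sigma]$ is finite, and
\begin{equation}
\begin{split}
S(\rho)={}&S(\rho_0)-\Tr[\nB(I+\log\Lambda)]-\Tr[\sigma\log\sigma]-\tfrac12\Tr[\nB L_{\log}(\Lambda,\nB)]\\
&-\Tr[\nC^\dagger\Lambda^{-1}(I+\log\Lambda)\nC]+O\Big(\epsilon^3\log\frac1{\epsilon\lambda}\Big).
\end{split}
\label{eq:entropy}
\end{equation}
\end{theorem}

\begin{proof}
We use $S$ for unnormalized operators as well. For $0\le x\le1$ we have $-x\log x=\int_0^\infty\big(\frac x{x+t}-\frac x{1+t}\big)dt$, with a nonnegative integrand. Combining this with Eq.~\eqref{eq:block} and $\Tr\rho=\Tr M+\Tr\sigma+\Tr[\nC^\dagger M^{-1}\nC]$ gives
\[
S(\rho)=S(M)+S(\sigma)+\int_0^\infty\Big\{\Tr[(I-Q)WU]-\Tr[Y^\dagger YU]-\frac{\Tr[\nC^\dagger M^{-1}\nC]}{1+t}\Big\}dt .
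\]
The following estimates show that the last integral converges absolutely.

Both $\norm Q$ and $\norm W$ are at most $\epsilon\lambda/(\epsilon\lambda+t)$, and $\norm{I-U}\le\norm Q+\norm W$. By Lemma~\ref{lem:model}(c), $\Tr[Y^\dagger Y]\le\Tr W\le\epsilon^2\lambda/(\ell(\ell+t))$. Replacing $I-Q$ and $U$ by $I$ therefore changes the integral by at most
\[
\int_0^\infty\frac{5\epsilon\lambda}{\epsilon\lambda+t}\,\frac{\epsilon^2\lambda}{\ell(\ell+t)}\,dt=O\big(\epsilon^3\log(1/\epsilon)\big).
\]
After the replacement, the integral is
\[
\int_0^\infty\Tr\Big[\nC^\dagger\Big(M^{-1}\big((M+t)^{-1}-(1+t)^{-1}\big)-(M+t)^{-2}\Big)\nC\Big]dt=-\Tr[\nC^\dagger M^{-1}(I+\log M)\nC].
\]
The resolvent identity gives $\norm{M^{-1}-\Lambda^{-1}}=O(\epsilon/\lambda)$ and $\norm{\log M-\log\Lambda}=O(\epsilon)$. Since $\norm{\nC}_2^2\le\epsilon^2\lambda$, replacing $M$ by $\Lambda$ here costs $O(\epsilon^3(1+\log(1/\lambda)))$.

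Finally, $S(M)=S(\rho_0)-\Tr[\nB(I+\log\Lambda)]-D(M\|\Lambda)$. Theorem~\ref{thm:div} on $\cH_+$ and Eq.~\eqref{eq:support} give $D(M\|\Lambda)=(1+O(\epsilon))\frac12\Tr[\nB L_{\log}(\Lambda,\nB)]$. This trace is at most $\norm{\nB}_2^2/\lambda\le\epsilon^2$, so the resulting error is $O(\epsilon^3)$.
\end{proof}

For support-preserving perturbations, the terms of Eq.~\eqref{eq:entropy} reduce to those in Theorem 2 of Ref.~\cite{GG}. In general, the coherence $\nC$ enters both explicitly and through $\sigma$.

\begin{theorem}
\label{thm:qre}
In the finite-rank setting,
\begin{equation}
D(\rho_1\|\rho_2)=(1+O(\epsilon))\Big\{\tfrac12\Tr[\dB L_{\log}(\Lambda,\dB)]+\sum_k\lambda_k\mel{\chi_k}{\log\lambda_k-\log\sigma_2}{\chi_k}+D(\sigma_1\|\sigma_2)\Big\}.
\label{eq:qre}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:three} and Eq.~\eqref{eq:support}, only the middle term needs attention. We have
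\[
g(\lambda_k,\sigma_2)+g(\sigma_1,\lambda_k)=\lambda_k(\log\lambda_k-\log\sigma_2)+\big[\sigma_2-\sigma_1+\sigma_1\log(\sigma_1/\lambda_k)\big].
\]
Since $0\le\sigma_i\le\epsilon\lambda_k$, the first term is at least $\lambda_k\log(1/\epsilon)$. The bracket has norm at most $\epsilon\lambda_k(1+\log(1/\epsilon))\le2\epsilon\lambda_k\log(1/\epsilon)$. It can thus be absorbed into the factor $1+O(\epsilon)$.
\end{proof}

The average of an ensemble in the ball $\norm{\rho-\rho_0}\le\epsilon\lambda$ lies in the same ball, and relative errors are preserved under sums of nonnegative terms. Theorem~\ref{thm:qre} therefore determines the Holevo information in Eq.~\eqref{eq:holevo} for every such ensemble, up to a factor $1+O(\epsilon)$.

For the states in Eq.~\eqref{eq:qubit}, the support term vanishes, the kernel term is $O(\tau^3)$, and the coherence term is $\tau^2(1-\tau)^{-2}\log(1/\tau)$. This matches, to leading order, the lower bound of Ref.~\cite{Nasreddine}. In this example $D(\rho_1\|\rho_2)=S(\rho_2)-S(\rho_1)$, and the two perturbations have equal diagonal blocks. It follows that the quadratic remainders stated in Theorems 8 and 9 of Ref.~\cite{GG} must be enlarged by at least a logarithmic factor.

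\begin{theorem}
\label{thm:qcb}
In the finite-rank setting, let
\[
\Psi_s=\tfrac12\Tr[L_{x^s}(\Lambda,\dB)L_{x^{1-s}}(\Lambda,\dB)]+\sum_k\mel{\chi_k}{g_s(\lambda_k,\sigma_2)+g_s(\sigma_1,\lambda_k)}{\chi_k}+\Tr[s\sigma_1+(1-s)\sigma_2-\sigma_1^s\sigma_2^{1-s}].
\]
Then $\xi_s(\rho_1,\rho_2)=(1+O(\epsilon))\Psi_s$ uniformly in $0<s<1$, and $\xi(\rho_1,\rho_2)=(1+O(\epsilon))\sup_{0<s<1}\Psi_s$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:three} and Eqs.~\eqref{eq:gs} and~\eqref{eq:support} give $1-e^{-\xi_s}=(1+O(\epsilon))\Psi_s$. Any two states satisfy $1-\Tr[\rho_1^s\rho_2^{1-s}]\le\frac12\norm{\rho_1-\rho_2}_1$~\cite{Audenaert,Ogata}. By Lemma~\ref{lem:model}(c), the right side is at most $2\epsilon\le2/5$. Hence $\xi_s=(1+O(\epsilon))(1-e^{-\xi_s})$. The constants do not depend on $s$, so we may take the supremum.
\end{proof}

Theorem~\ref{thm:qcb} identifies the error exponent even when the two perturbations agree to high order, where a first-order formula returns zero. The fidelity is not of the form in Eq.~\eqref{eq:Dm}, and it requires two more lemmas. Put
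\[
h_{\rm B}=\frac12\sum_{k,l}\frac{|(\dB)_{kl}|^2}{\lambda_k+\lambda_l},\qquad h_{\rm C}=\Tr[\dC^\dagger\Lambda^{-1}\dC].
\]

\begin{lemma}
\label{lem:bures}
In the finite-rank setting, $h_{\rm B}/(1+\epsilon)\le d^2(M_1,M_2)\le h_{\rm B}/(1-\epsilon)$.
\end{lemma}

\begin{proof}
Let $Z=Z^\dagger$ solve $\Lambda Z+Z\Lambda=\dB$, so that $\Tr[Z\dB]=2h_{\rm B}$ and $\Tr[Z^2\Lambda]=h_{\rm B}$. If $A_iA_i^\dagger=M_i$, then $\norm{ZA_i}_2^2\le(1+\epsilon)h_{\rm B}$, and
\[
2h_{\rm B}=\operatorname{Re}\Tr[(A_1-A_2)^\dagger Z(A_1+A_2)]\le2\sqrt{(1+\epsilon)h_{\rm B}}\;\norm{A_1-A_2}_2 .
\]
With Eq.~\eqref{eq:uhlmann}, this proves the lower bound.

For the upper bound, let $M(\tau)=M_2+\tau\dB$ for $0\le\tau\le1$, and let $Z(\tau)$ solve $M(\tau)Z+ZM(\tau)=\dB$. Solve $A'=ZA$ with $A(0)=\sqrt{M_2}$. Then $AA^\dagger=M(\tau)$, since both sides satisfy the same linear initial value problem. Because $M(\tau)\ge(1-\epsilon)\Lambda$, monotonicity of $q$ gives
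\[
\norm{A'}_2^2=\tfrac12\Tr[Z\dB]=\tfrac12\,q\big(E\mapsto M(\tau)E+EM(\tau),\,\dB\big)\le h_{\rm B}/(1-\epsilon).
\]
The claim follows from $d(M_1,M_2)\le\int_0^1\norm{A'}_2\,d\tau$.
\end{proof}

\begin{lemma}
\label{lem:tracenorm}
Let $\Omega=(\Omega_{ij})_{i,j=1,2}$ be a trace-class block operator with $\Omega_{11}$ invertible. Then
\[
0\le\norm\Omega_1-\norm{\Omega_{11}}_1-\norm{\Omega_{22}}_1\le\norm{\Omega_{11}^{-1}}\big(\norm{\Omega_{12}}_2^2+\norm{\Omega_{21}}_2^2\big).
\]
\end{lemma}

\begin{proof}
The lower bound is the pinching inequality. For the upper bound, multiply the first block row by a unitary so that $\Omega_{11}>0$. With $B=\Omega_{11}^{-1/2}\Omega_{12}$ and $C=\Omega_{21}\Omega_{11}^{-1/2}$,
\[
\Omega=\begin{pmatrix}\Omega_{11}^{1/2}\\C\end{pmatrix}\begin{pmatrix}\Omega_{11}^{1/2}&B\end{pmatrix}+\begin{pmatrix}0&0\\0&\Omega_{22}-CB\end{pmatrix}.
\]
Applying $\norm{EE'}_1\le\frac12(\norm E_2^2+\norm{E'}_2^2)$ to both products gives $\norm\Omega_1\le\Tr\Omega_{11}+\norm{\Omega_{22}}_1+\norm B_2^2+\norm C_2^2$.
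\end{proof}

\begin{theorem}
\label{thm:fid}
In the finite-rank setting, let $\Phi=h_{\rm B}+h_{\rm C}+d^2(\sigma_1,\sigma_2)$. Then
\begin{equation}
d^2(\rho_1,\rho_2)=\Phi+O\big(\min(\epsilon\Phi,\epsilon^3)\big).
\label{eq:fid}
\end{equation}
Consequently $1-F(\rho_1,\rho_2)=(1+O(\epsilon))\Phi$ and $F(\rho_1,\rho_2)=(1-\Phi/2)^2+O(\epsilon^3)$.
\end{theorem}

\begin{proof}
In Eq.~\eqref{eq:uhlmann} take $A_i=T_i^\dagger(\sqrt{M_i}\oplus\sqrt{\sigma_i})$. Then
\[
\Omega=A_1^\dagger A_2=\begin{pmatrix}\sqrt{M_1}(I+X_1X_2^\dagger)\sqrt{M_2}&\sqrt{M_1}X_1\sqrt{\sigma_2}\\ \sqrt{\sigma_1}X_2^\dagger\sqrt{M_2}&\sqrt{\sigma_1}\sqrt{\sigma_2}\end{pmatrix}.
\]
Since $\norm{X_1X_2^\dagger}\le1/16$, we have $\norm{\Omega_{11}^{-1}}=O(1/\lambda)$. Let $\pi_i=T_i^\dagger(M_i\oplus0)T_i$. Then $\Tr\rho_i=\Tr\pi_i+\Tr\sigma_i$ and $\norm{\Omega_{11}}_1=\norm{\sqrt{\pi_1}\sqrt{\pi_2}}_1$. Lemma~\ref{lem:tracenorm} and $\norm{\sigma_i}\le\epsilon\lambda$ give
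\begin{equation}
d^2(\rho_1,\rho_2)=d^2(\pi_1,\pi_2)+d^2(\sigma_1,\sigma_2)+O(\epsilon)\sum_{i=1,2}\Tr[X_i^\dagger M_iX_i].
\label{eq:split}
\end{equation}

We first prove the relative bound. By Eqs.~\eqref{eq:uhlmann} and~\eqref{eq:factor}, the congruence $\rho_i\mapsto T_2^{-\dagger}\rho_iT_2^{-1}$ changes $d^2$ by a factor between $(1+\gamma)^{-1}$ and $1+\gamma$. It leaves $M_i$ and $\sigma_i$ unchanged and replaces $(X_1,X_2)$ by $(\Xi,0)$. The derivation of Eq.~\eqref{eq:split} applies to the new pair, for which $\Omega_{11}=\sqrt{M_1}\sqrt{M_2}$. Thus
\begin{equation}
d^2(\rho_1,\rho_2)=(1+O(\epsilon))\big\{d^2(M_1,M_2)+\Tr[\Xi^\dagger M_1\Xi]+d^2(\sigma_1,\sigma_2)\big\}.
\label{eq:fidrel}
\end{equation}
From $M_1\Xi=\dC-\dB X_2$ we obtain $\Tr[\Xi^\dagger M_1\Xi]=(1+O(\epsilon))\norm{\Lambda^{-1/2}(\dC-\dB X_2)}_2^2$. Moreover,
\[
\norm{\Lambda^{-1/2}\dB X_2}_2^2\le\norm{\Lambda^{1/2}X_2}^2\sum_{k,l}\frac{|(\dB)_{kl}|^2}{\lambda_k\lambda_l}=O(\epsilon^2)\,h_{\rm B}.
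\]
Here we used $\norm{\Lambda^{1/2}X_2}^2\le\norm{M_2^{-1/2}\nu_{2,\rm C}}^2/(1-\epsilon)=O(\epsilon^2\lambda)$ and $\lambda/(\lambda_k\lambda_l)\le2/(\lambda_k+\lambda_l)$. By the Cauchy--Schwarz inequality, $\Tr[\Xi^\dagger M_1\Xi]=h_{\rm C}+O(\epsilon)(h_{\rm B}+h_{\rm C})$. Together with Lemma~\ref{lem:bures}, Eq.~\eqref{eq:fidrel} gives $d^2(\rho_1,\rho_2)=(1+O(\epsilon))\Phi$.

This argument did not use unit trace. Applied with $\sigma_1=\sigma_2=0$, it gives $d^2(\pi_1,\pi_2)=(1+O(\epsilon))(h_{\rm B}+h_{\rm C})$. By Lemma~\ref{lem:model}(c), each of $h_{\rm B}$, $h_{\rm C}$ and $\Tr[X_i^\dagger M_iX_i]$ is $O(\epsilon^2)$. Equation~\eqref{eq:split} now yields $d^2(\rho_1,\rho_2)=\Phi+O(\epsilon^3)$.

The statements about $F$ follow from $F=(1-d^2/2)^2$ and $\Phi\le h_{\rm B}+h_{\rm C}+\Tr[\sigma_1+\sigma_2]=O(\epsilon)$.
\end{proof}

The sum $h_{\rm B}+h_{\rm C}$ is H\"ubner's quadratic form~\cite{Hubner}, which is one quarter of the quantum Fisher information at $\rho_0$ in the direction $\Delta$. Theorem~\ref{thm:fid} shows that, for any two states near $\rho_0$, the leading correction to this form is the squared Bures distance between their Schur complements. This extends the results of Refs.~\cite{Safranek,ZJ} from smooth families to a uniform estimate on a whole neighborhood.

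\section{Discussion}
\label{sec:discussion}

Once the Schur complement is included in the point of expansion, support-preserving and support-extending perturbations obey the same formulas. The error bounds depend neither on the dimension nor on the small eigenvalues created by the perturbation. The expansions require diagonalizing $\sigma$, just as the first-order formulas of Ref.~\cite{GG} require diagonalizing $\nD$. Some such step is unavoidable, since for block-diagonal states $f(\sigma)$ is a block of $f(\rho)$.

The closed forms in Table~\ref{tab:main} assume that $\rho_0$ has finite rank. For states of infinite rank, such as thermal states, Theorems~\ref{thm:main} and~\ref{thm:div} apply under Eq.~\eqref{eq:adm}, but we have proved no corresponding statement for the fidelity. We also have no series to all orders for the fidelity, and we have not optimized the smoothness assumption in Theorem~\ref{thm:main}(a). It would be interesting to know whether the sandwiched R\'enyi divergences admit a decomposition into support, coherence and kernel terms with the same relative accuracy.

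\begin{thebibliography}{99}
\bibitem{Imaging} M. R. Grace and S. Guha, Identifying objects at the quantum limit for superresolution imaging, Phys. Rev. Lett. \textbf{129}, 180502 (2022).
\bibitem{GG} M. R. Grace and S. Guha, Perturbation theory for quantum information, arXiv:2106.05533.
\bibitem{Petz} D. Petz, Quasi-entropies for finite quantum systems, Rep. Math. Phys. \textbf{23}, 57 (1986).
\bibitem{LR} A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. \textbf{40}, 5702 (1999).
\bibitem{Uhlmann} A. Uhlmann, The ``transition probability'' in the state space of a $*$-algebra, Rep. Math. Phys. \textbf{9}, 273 (1976).
\bibitem{Carlsson} M. Carlsson, Perturbation theory for the matrix square root and matrix modulus, arXiv:1810.01464.
\bibitem{DK} Ju. L. Dalecki\u\i\ and S. G. Kre\u\i n, Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations, Amer. Math. Soc. Transl. (2) \textbf{47}, 1 (1965).
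\bibitem{Peller} V. V. Peller, Multiple operator integrals and higher operator derivatives, J. Funct. Anal. \textbf{233}, 515 (2006).
\bibitem{CNP} A. Chattopadhyay, T. D. H. van Nuland, and C. Pradhan, Differentiation, Taylor series, and all order spectral shift functions, for relatively bounded perturbations, arXiv:2404.18422.
\bibitem{Iyer} S. Iyer, P. Wu, P. Belzig, and G. Smith, Quantum $f$-divergences and their local behaviour: an analysis via relative expansion coefficients, arXiv:2510.06183.
\bibitem{GR} L. Gao and C. Rouz\'e, Complete entropic inequalities for quantum Markov chains, Arch. Ration. Mech. Anal. \textbf{245}, 183 (2022).
\bibitem{Nasreddine} H. Nasreddine, Entropy moduli and support-sensitive BKM coercivity for rank-deficient non-commutative Markov semigroups, arXiv:2604.16616.
\bibitem{Hubner} M. H\"ubner, Explicit computation of the Bures distance for density matrices, Phys. Lett. A \textbf{163}, 239 (1992).
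\bibitem{Safranek} D. \v Safr\'anek, Discontinuities of the quantum Fisher information and the Bures metric, Phys. Rev. A \textbf{95}, 052320 (2017).
\bibitem{ZJ} S. Zhou and L. Jiang, An exact correspondence between the quantum Fisher information and the Bures metric, arXiv:1910.08473.
\bibitem{EI} S. C. Eisenstat and I. C. F. Ipsen, Relative perturbation techniques for singular value problems, SIAM J. Numer. Anal. \textbf{32}, 1972 (1995).
\bibitem{Davies} E. B. Davies, The functional calculus, J. London Math. Soc. (2) \textbf{52}, 166 (1995).
\bibitem{Kosaki} H. Kosaki, Relative entropy of states: a variational expression, J. Operator Theory \textbf{16}, 335 (1986).
\bibitem{Audenaert} K. M. R. Audenaert \emph{et al.}, Discriminating states: the quantum Chernoff bound, Phys. Rev. Lett. \textbf{98}, 160501 (2007).
\bibitem{Ogata} Y. Ogata, A generalization of Powers--St{\o}rmer inequality, Lett. Math. Phys. \textbf{97}, 339 (2011).
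\end{thebibliography}

\end{document}
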